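# How Much of Be the Leader's Profit Can Be Earned Online? Tight Ratios for Prediction Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lu, Lin and Lin obtain negative regrets, and hence profits for prediction market makers, by imitating a regularized version of Be the Leader, the hypothetical strategy that sees each trade before pricing it. We determine how well any online algorithm can imitate Be the Leader. The setting is a complete market with $d$ outcomes and $T$ bounded trades, each charged at the posted prices. We ask for the least ratio $\rho$ such that a $1/\rho$ fraction of Be the Leader's profit can be guaranteed, up to an additive $o(T)$.

Suppose that the leader is always ahead by at least $\delta$ and that each trade is predicted to within $\sigma$ in every coordinate. Let $H=1+\frac12+\dots+\frac1{d-1}$. The optimal ratio is $1$ for $\sigma<\delta/2$ and $\Theta(d\sigma/\delta)$ for $\delta/2\le\sigma\le e\delta H$. As $\sigma/(\delta H)\to\infty$, it is
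$$(1+o(1))\,dH\ln\frac{\sigma}{\delta H},$$
uniformly in $d$. With no margin or prediction assumption, for fixed $d$ and an additive allowance $T^\alpha$ with $1/2<\alpha<1$, the optimal ratio is $(1-\alpha+o(1))\,dH\ln T$. The lower bounds come from a random trade sequence in which outcomes drop out of contention one at a time. The upper bounds come from a multiplicative update algorithm with rank-dependent weights.

## 1 Introduction

A prediction market maker sells securities that pay off according to a future outcome. It collects money as trades arrive, and in the worst case it pays out on the security that has sold best. When each trade is charged at the posted prices, the resulting loss is the regret of an online learner [1, 5]. A negative regret is therefore a profit under every outcome.

One strategy never loses money. *Be the Leader* looks at the incoming trade and puts the whole price on the security that will have sold best once the trade is executed. Its regret is at most zero [14], and it profits whenever a trailing security takes the lead.

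Chen, Lu, Lin and Lin [4] build a design method on this observation. They show that Be the Regularized Leader gains $\delta K$, less a regularization term, from $K$ changes of leaders that are "strong" by a margin $\delta$. They then replace the unseen trade by a prediction and bound the cost of the replacement. Their method suggests the following question: *given strong leaders and predictions of a certain accuracy, what fraction of Be the Leader's profit can an online market maker secure?*

### 1.1 Our Results

We consider $d\ge2$ outcomes, trades in $[-1,1]^d$, a leader margin $\delta\in(0,1]$, and prediction errors of at most $\sigma\in(0,1]$ per coordinate. Let $H_n=\sum_{k=1}^n1/k$, $H=H_{d-1}$ and $r=\sigma/(\delta H)$. Let $\rho^*$ be the optimal ratio between Be the Leader's profit and the online profit, allowing an additive $o(T)$. Theorem 8 shows that there are three regimes.

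| Prediction error | Optimal ratio $\rho^*$ |
|---|---|
| $\sigma<\delta/2$ | $1$ |
| $\delta/2\le\sigma\le e\delta H$ | between $d\sigma/(5\delta)$ and $12d\sigma/\delta$ |
| $\sigma\ge e\delta H$ | between $dH(\ln r-\ln\ln r-2)$ and $dH(\ln r+\ln\ln r+11)$ |

The last row is the main result. It identifies the leading constant $dH_{d-1}$ for every $d$. Its lower bound applies to all algorithms, and it holds when the predictor is the previous trade, as in [4].

Theorem 9 treats arbitrary trade sequences in $[-1,1]^d$. For fixed $d$ and an additive allowance $T^\alpha$ with $1/2<\alpha<1$, the optimal ratio is $(1-\alpha+o(1))\,dH\ln T$. Thus a fraction of order $1/\ln T$ of Be the Leader's profit is available without any pattern in the trades, and no larger order is.

### 1.2 Related Work

The closest work is [4]. Its Lemma 2 credits each leader change with the margin $\delta$. We use Be the Leader's full profit, which credits each change with the entire deficit that the new leader has overcome. Theorem 3 of [4] places its hypothesis on the regularized leader at a tuned learning rate, whereas our hypothesis concerns the leader itself. Our lower bounds therefore limit the approach of [4] without contradicting that theorem.

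Gofer and Mansour [11] showed that Follow the Regularized Leader with a fixed regularizer has nonnegative regret on linear losses. Guzmán, Mehta and Mortazavi [12] gave best-case lower bounds for adaptive regularizers. FlipFlop [17] and SMART [2] have regret within a constant factor of that of Follow the Leader, up to additive terms. Optimistic algorithms [6, 16] have regret controlled by the prediction errors. All of these regret upper bounds are nonnegative.

Be the Leader is a comparator with $K$ switches, so tracking algorithms [13] match it up to $\tilde O(\sqrt{(K+1)T})$. This error is not sublinear when leaders change at a constant rate. The recent optimal bounds on alternating regret [18, 19] also involve a one-step look-ahead, but there it belongs to the learner. We know of no earlier determination of the optimal ratio to Be the Leader's profit.

Two ingredients of our proofs have precedents. A logarithmic loss forced by an all-or-nothing martingale appears in one-way trading [8] and in the calibration of running maxima [7]. Profiting from rank switches through a function of order statistics is an idea from stochastic portfolio theory [9, 15]. We combine the latter with exponential weights [10]. What is new here is the construction that couples $d-1$ all-or-nothing games to produce the factor $dH_{d-1}$, and the potential that matches it.

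## 2 Preliminaries

### 2.1 Correspondence between Market Making and Online Learning

At step $t$, the market maker posts prices $\mathbf x_t$ in the probability simplex of $\mathbb R^d$. It then receives a purchase $\mathbf p_t\in[-1,1]^d$ and collects the *revenue* $\langle\mathbf x_t,\mathbf p_t\rangle$. As in [4], we ignore price movement within a single trade. The quantity vector is $\mathbf q_t=\mathbf p_1+\dots+\mathbf p_t$, with $\mathbf q_0=\mathbf 0$, and
$$\mathrm{Profit}_T=\sum_{t=1}^T\langle\mathbf x_t,\mathbf p_t\rangle-\max_i\mathbf q_T(i).$$
This is minus the regret of a learner with $d$ experts and losses $\ell_t=-\mathbf p_t$. We use the words "expert" and "security" interchangeably.

The *leader* $i_t$ is the first index maximizing $\mathbf q_t(i)$. Be the Leader plays the unit vector $\mathbf e_{i_t}$ at step $t$. By telescoping, its profit is
$$G_T=\sum_{t=1}^T\Big(\max_i\mathbf q_{t-1}(i)-\mathbf q_{t-1}(i_t)\Big).\tag{1}$$
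Each summand is the deficit that the new leader had before the step, and it lies in $[0,2]$.

### 2.2 Predictable Sequences with Strong Leaders

Before step $t$, the market maker receives a prediction $\mathbf m_t$ of $\mathbf p_t$, computed from the earlier trades [16]. The choice in [4] is $\mathbf m_t=\mathbf p_{t-1}$, with $\mathbf p_0=\mathbf 0$.

**Definition 1** *An input is $(\delta,\sigma)$-regular if, for every $t\ge1$,*
$$\mathbf q_t(i_t)-\mathbf q_t(i)\ge\delta\ \text{ for all } i\ne i_t,\qquad\text{and}\qquad\|\mathbf p_t-\mathbf m_t\|_\infty\le\sigma.$$

On such an input, $K$ leader changes give $G_T\ge\delta K$. If $\delta>0$, Be the Leader also coincides with Be the Regularized Leader for the regularizer $\frac12\|\mathbf x\|_2^2$ and any learning rate of at least $1/\delta$. Every trade sequence is $(0,1)$-regular with $\mathbf m_t=\mathbf 0$.

**Definition 2** *Fix $d\ge2$ and $\delta,\sigma\in(0,1]$. A ratio $\rho>0$ is achievable if some online algorithm, given $d,\delta,\sigma$ and $T$, guarantees*
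$$\mathrm{Profit}_T\ge G_T/\rho-o(T)$$
*uniformly over all $(\delta,\sigma)$-regular inputs. Let $\rho^*$ be the infimum of the achievable ratios.*

Our lower bounds use input distributions that do not depend on the algorithm. They therefore also apply to the expected profit of randomized algorithms.

## 3 Rank-Weighted Multiplicative Updates with Predictable Sequences

Given $\mathbf q\in\mathbb R^d$, label the experts so that $q_1\ge\dots\ge q_d$. Let $\mathbf u_k$ be the uniform distribution on the first $k$ experts. Define the *deficit* and the *shortfall* of rank $k$ by
$$g_k=q_1-q_k,\qquad s_k=s_k(\mathbf q)=\langle\mathbf u_{k-1}-\mathbf e_k,\mathbf q\rangle\quad(k\ge2).$$
Since $(k-1)s_k=\sum_{i<k}(q_i-q_k)$, we have
$$0\le s_k\le g_k\le(k-1)s_k,\qquad (k-1)s_k\le k\,s_{k+1}.\tag{2}$$
Including expert $i$ in the mean of the top experts lowers that mean by $s_i/i$. Hence
$$g_j=s_j+\sum_{i=2}^{j-1}\frac{s_i}{i}\qquad(j\ge2).\tag{3}$$

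The algorithm has parameters $\sigma\in(0,1]$, $\varepsilon>0$, $\beta\ge0$ and $\theta\in\{0,1\}$. Put
$$b=8\sigma,\qquad\Lambda=\ln(1+b/\varepsilon),\qquad Y=2+\Lambda,$$
$$y(s)=2+\ln\big(1+\min\{s,b\}/\varepsilon\big)\qquad(s>-\varepsilon).$$
The weights attached to the ranks are
$$v_1=2,\qquad v_k=2+\beta+\theta Y(1+H_{k-1})\quad(k\ge2).$$
They are nondecreasing in $k$. Since $\sum_{k=2}^d(1+H_{k-1})=dH$, their sum is
$$\rho=2d+(d-1)\beta+\theta\,dHY.\tag{4}$$
Finally, let $\eta=\frac13\sqrt{(\ln\rho)/T}$ and $c=e^{-8\eta d}/\rho$.

**Algorithm 1** Rank-Weighted Multiplicative Updates

At each step $t$:

1. Label the experts in decreasing order of $\mathbf q=\mathbf q_{t-1}$, and write $\mathbf m=\mathbf m_t$.
2. Set $h_k=v_ke^{\eta q_k}/\sum_iv_ie^{\eta q_i}$ for all $k$, and $\mu_k=Y-y(s_k)$ for $k\ge2$.
3. Set $\bar{\mathbf x}=\mathbf h+c\theta\sum_{k=2}^d\mu_k(\mathbf u_{k-1}-\mathbf e_k)$.
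4. Let $i^*$ maximize $m_i$. If $m_{i^*}-m_1\ge6\sigma$, post $\mathbf x_t=\bar{\mathbf x}+\frac2\rho(\mathbf e_{i^*}-\mathbf e_1)$. Otherwise post $\mathbf x_t=\bar{\mathbf x}$.

Lines 2 and 3 earn money from comebacks that are too small to predict. Line 4 handles the larger ones.

Call rank $k$ *near* if $g_k\le8(d-1)$. The near ranks form an initial segment. If $\mu_k>0$, then $s_k<b\le8$, so $k$ is near by (2).

**Lemma 1** *The posted vector $\mathbf x_t$ lies in the simplex.*

*Proof.* Its coordinates sum to one, and $h_k\ge v_ke^{-\eta g_k}/\rho$. Line 3 takes weight only from near ranks $k\ge2$, and for these $h_k\ge cv_k\ge c\theta\mu_k$. Line 4 takes at most $2/\rho\le h_1$ from rank 1. ∎

### 3.1 The Potential Function

Let $\psi(s)=\int_0^sy(z)\,dz$, which is convex on $(-\varepsilon,\infty)$. Let $\chi(s)=Ys-\psi(s)$, which is nonnegative for $s\ge0$. Writing $q_{[k]}$ for the $k$th largest coordinate, define
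$$W(\mathbf q)=\sum_{k=1}^dv_ke^{\eta q_{[k]}},\qquad U(\mathbf q)=\frac1\eta\ln W(\mathbf q)+c\theta\sum_{k=2}^d\chi(s_k(\mathbf q)).$$

Fix a step and keep the labels of line 1. Write $\mathbf p=\mathbf p_t$ and $\mathbf q'=\mathbf q+\mathbf p$, and let $s'_k=s_k(\mathbf q')$ be the shortfalls after sorting again. Set $y_1=0$, and $y_k=y(s_k)$ for $k\ge2$. Define
$$\Delta_k=\sum_{i\le k}q'_{[i]}-\sum_{i\le k}q'_i,\qquad B_k=\psi(s'_k)-\psi(s_k)-y_k(s'_k-s_k),$$
$$\kappa_k=\Big(1+\frac1k\Big)y_{k+1}-y_k\qquad(1\le k<d).$$
Clearly $\Delta_k\ge0$ and $\Delta_d=0$. Convexity gives $B_k\ge0$. We also have $\kappa_k\ge0$. This is immediate for $k=1$, and for $k\ge2$, (2) gives
$$y_k-y_{k+1}\le\ln\frac{k}{k-1}\le\frac2k\le\frac{y_{k+1}}k.$$

**Lemma 2** *At every step,*
$$\langle\bar{\mathbf x},\mathbf p\rangle\ge U(\mathbf q')-U(\mathbf q)-\frac\eta2+cS,$$
*where*
$$S=\beta\Delta_1+\theta\Big(\sum_{k=2}^dB_k+\sum_{k<d,\ k\text{ near}}\kappa_k\Delta_k\Big)\ge0.$$

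*Proof.* We first treat $\mathbf h$. Let $\tilde W=\sum_iv_ie^{\eta q'_i}$, in which each expert keeps its old weight. Hoeffding's lemma [3] states that $\ln\mathbb Ee^{\eta X}\le\eta\,\mathbb EX+\eta^2/2$ for $X\in[-1,1]$. It gives
$$\langle\mathbf h,\mathbf p\rangle\ge\frac1\eta\ln\frac{\tilde W}{W(\mathbf q)}-\frac\eta2.$$
Summation by parts gives
$$\tilde W-W(\mathbf q')=\sum_{k<d}(v_{k+1}-v_k)\Big(\sum_{i\le k}e^{\eta q'_{[i]}}-\sum_{i\le k}e^{\eta q'_i}\Big).$$
For each $k$, pair the experts that leave the top $k$ with those that enter it. If $i$ leaves and $i'$ enters, then $q'_{i'}\ge q'_i\ge q_k-1$. The last parenthesis is therefore at least $\eta e^{\eta(q_k-1)}\Delta_k$.

We also have $\tilde W\le\rho e^{\eta(q_1+1)}$ and $\ln(\tilde W/W(\mathbf q'))\ge(\tilde W-W(\mathbf q'))/\tilde W$. Since $g_k+2\le8d$ for near $k$, it follows that
$$\langle\mathbf h,\mathbf p\rangle\ge\frac1\eta\ln\frac{W(\mathbf q')}{W(\mathbf q)}-\frac\eta2+c\sum_{k<d,\ k\text{ near}}(v_{k+1}-v_k)\Delta_k.\tag{5}$$

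We next treat the correction in line 3. Let $\tilde s_k=\langle\mathbf u_{k-1}-\mathbf e_k,\mathbf q'\rangle$, computed with the old labels. From the definitions,
$$s'_k-\tilde s_k=\frac k{k-1}\Delta_{k-1}-\Delta_k,\qquad\chi(s'_k)-\chi(s_k)=\mu_k(s'_k-s_k)-B_k.$$
Setting $\mu_1=0$, we obtain
$$\sum_{k=2}^d\mu_k(\tilde s_k-s_k)=\sum_{k=2}^d\big(\chi(s'_k)-\chi(s_k)+B_k\big)-\sum_{k<d}\Big(\big(1+\tfrac1k\big)\mu_{k+1}-\mu_k\Big)\Delta_k.\tag{6}$$
Only near ranks contribute to the last sum. The left side of (6), multiplied by $c\theta$, equals $\langle\bar{\mathbf x}-\mathbf h,\mathbf p\rangle$.

Now add $c\theta$ times (6) to (5). We have $v_2-v_1=\beta+2\theta Y$, and $v_{k+1}-v_k=\theta Y/k$ for $k\ge2$. The coefficient of $c\Delta_1$ thus becomes $\beta+\theta\kappa_1$, and that of $c\Delta_k$ becomes $\theta\kappa_k$ for every other near $k<d$. ∎

### 3.2 Condition: Comebacks from a Bounded Deficit

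The next lemma is the core of the upper bound. It shows that the surplus $S$ pays for the new leader's deficit, however the other experts move.

**Lemma 3** *If expert $j\ge2$ maximizes $q'_i$ and $g_j\le b$, then*
$$\sum_{k=2}^j\big(B_k+\kappa_{k-1}\Delta_{k-1}\big)\ge g_j-\varepsilon(1+\Lambda).$$

*Proof.* Fix $k$ with $2\le k\le j$, and let $i$ minimize $q'_i$ over $\{1,\dots,k-1\}$. Replacing $i$ by $j$ in this set shows that $\Delta_{k-1}\ge q'_j-q'_i$. The $k$ experts $1,\dots,k-1,j$ all have value at least $q'_i$, so $q'_{[k]}\ge q'_i$. Hence
$$\Delta_{k-1}\ge q'_{[1]}-q'_{[k]}\ge s'_k.$$

For $w\in(-\varepsilon,b]$, put
$$f(w)=w\,y(w)-\psi(w)=w-\varepsilon\ln(1+w/\varepsilon).$$
The tangent line of $\psi$ at $w$ gives $\psi(s)\ge y(w)s-f(w)$. Since $s_k\le g_j\le b$, we can write $B_k=\psi(s'_k)-y_ks'_k+f(s_k)$. Thus, for any $w_k\in(-\varepsilon,b]$,
$$B_k+\kappa_{k-1}\Delta_{k-1}\ge f(s_k)-f(w_k)+\Big(y(w_k)-y_{k-1}+\frac{y_k}{k-1}\Big)s'_k.\tag{7}$$

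Choose $w_2=0$. For $2\le i<j$, choose $w_{i+1}$ by
$$w_{i+1}+\varepsilon=(1-1/i)(s_i+\varepsilon).$$
With these choices, the coefficient of $s'_k$ in (7) is nonnegative. For $k=2$ this holds because $y_1=0$. For $k=i+1\ge3$, the coefficient is $y_k/i-\ln\frac i{i-1}\ge\frac2i-\frac1{i-1}\ge0$. Moreover,
$$f(s_i)-f(w_{i+1})=\frac{s_i+\varepsilon}i-\varepsilon\ln\frac i{i-1}\ge\frac{s_i}i-\varepsilon\Big(\frac1{i-1}-\frac1i\Big).$$
Sum (7) over $k=2,\dots,j$ and use $f(w_2)=0$. The result is at least
$$f(s_j)+\sum_{i=2}^{j-1}\frac{s_i}i-\varepsilon.$$
Since $f(s_j)\ge s_j-\varepsilon\Lambda$, identity (3) completes the proof. ∎

### 3.3 Profit (Negative Regret) Bounds

**Theorem 4** *Let $\delta\ge0$, let $\rho$ be given by (4), and put*
$$\xi=\max\{0,\ \theta\varepsilon(1+\Lambda)+(1-\theta)b-\beta\delta\}.$$
*On every $(\delta,\sigma)$-regular input, Algorithm 1 satisfies*
$$\mathrm{Profit}_T\ge\frac{G_T-\xi T}{\rho}-6\sqrt{T\ln\rho}.$$

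*Proof.* Fix a step and let $j$ be the label of the new leader. The step adds $g_j$ to $G_T$. Put $\Gamma=m_{i^*}-m_1$. Since $q'_j\ge q'_1$,
$$g_j\le p_j-p_1\le\Gamma+2\sigma.$$
We claim that
$$\langle\mathbf x_t,\mathbf p\rangle\ge U(\mathbf q')-U(\mathbf q)-\eta/2+c(g_j-\xi).\tag{8}$$

If $\Gamma\ge6\sigma$, line 4 adds revenue
$$\frac2\rho(p_{i^*}-p_1)\ge\frac{2(\Gamma-2\sigma)}\rho\ge\frac{\Gamma+2\sigma}\rho\ge cg_j.$$
Then (8) follows from Lemma 2 and $S\ge0$.

If $\Gamma<6\sigma$, then $\mathbf x_t=\bar{\mathbf x}$ and $g_j<b$, so the ranks $1,\dots,j$ are near. For $j=1$ we have $g_j=0\le S$. For $j\ge2$, the margin gives $\Delta_1\ge\delta$, and Lemma 3 gives
$$S\ge\beta\delta+\theta\big(g_j-\varepsilon(1+\Lambda)\big)\ge g_j-\xi.$$
This proves (8).

Now sum (8) over $t$. We have $U(\mathbf 0)=(\ln\rho)/\eta$, $U(\mathbf q_T)\ge\max_i\mathbf q_T(i)$ and $c\le1/\rho$. Also $c\ge(1-8\eta d)/\rho$, $G_T\le2T$ and $\rho\ge2d$, which give $cG_T\ge G_T/\rho-8\eta T$. Therefore
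$$\mathrm{Profit}_T\ge\frac{G_T-\xi T}\rho-\frac{\ln\rho}\eta-\frac{17}2\eta T.$$
Substituting the value of $\eta$ gives the bound. ∎

**Remark 1** The prediction errors need not all be small. If a step has error $\sigma_t=\|\mathbf p_t-\mathbf m_t\|_\infty>\sigma$, the same two cases give (8) with an extra loss of at most $8\sigma_t/\rho$. Theorem 4 thus holds for arbitrary predictions after subtracting $8\sum_t\sigma_t^2/(\sigma\rho)$. For $\mathbf m_t=\mathbf p_{t-1}$, the sum is the $L_\infty$-deviation of [6].

## 4 Lower Bounds: Trade Sequences with Unpredictable Comebacks

We construct an input in which Be the Leader collects many comebacks that are fair bets for an online algorithm. A failed comeback leaves an expert far behind. Such experts must eventually be brought back, and an online algorithm can profit from their return. To keep this profit small, we gather them in a *pack* and return them all at once.

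### 4.1 Construction: A Shrinking Front

Fix $\delta,\sigma\in(0,1]$ and an integer $n\ge1$ with $2n\delta\le\sigma$. Put
$$a=\sigma/n,\qquad\gamma=2\delta/a\le1.$$
Choose a depth $Z_d\ge2\sigma$. For $j=d,\dots,2$, define
$$\lambda_j=(1-\gamma)/j,\qquad Z_{j-1}=Z_j/(1-\lambda_j).$$

The first trade is $\delta\mathbf e_1$. The input then repeats a *cycle*, using fresh randomness each time. A cycle consists of stages $j=d,\dots,2$, followed by a reset. In stage $j$, the *front* has $j$ experts and the pack has the other $d-j$. The quantity vector is in one of two kinds of state.

- In a *rest state*, one front expert (the leader) is at $\delta$, the other front experts are at $0$, and the pack is at $\delta-Z_j$.
- In a *trial state with deficit $z$*, the leader is at $\delta$ and another front expert (the *challenger*) is at $\delta-z$. The other front experts are at $0$, and the pack is at $\delta-Z_j-\lambda_jz$.

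A stage is a sequence of *trials*. Each trial has one opening step, followed by fair steps.

**Opening step.** From a rest state, choose a uniformly random ordered pair of distinct front experts as leader and challenger. Move to the corresponding trial state with $z=a$.

**Fair step.** From deficit $z$, move to one of the deficits
$$z^-=\max\{z-\sigma,0\},\qquad z^+=\begin{cases}z+a,&z<\sigma,\\ \min\{z+\sigma,Z_{j-1}\},&z\ge\sigma,\end{cases}$$
with probabilities chosen so that the mean is $z$. The trial ends in one of two ways.

- If the new deficit is $0$, we call the step a *comeback*. The challenger becomes the leader, and the old leader falls to $0$ in the same step. This is a rest state of stage $j$.
- If the new deficit is $Z_{j-1}$, the challenger joins the pack. Since $Z_j+\lambda_jZ_{j-1}=Z_{j-1}$, it is level with the pack, and the result is a rest state of stage $j-1$.

**Reset.** After stage 2, all experts other than the leader are at $\delta-Z_1$. Raise them to $0$ in $\lceil Z_1/\sigma\rceil$ equal steps. This is a rest state of stage $d$.

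In every state the leader is at $\delta$ and all other experts are at or below $0$. Every trade satisfies $\|\mathbf p_t\|_\infty\le\sigma$. The input is therefore $(\delta,\sigma)$-regular with $\mathbf m_t=\mathbf 0$.

Define the *credit* of a comeback to be the deficit from which it occurs. By (1), $G_T$ is at least the total credit up to step $T$.

**Lemma 5** *Conditionally on the past, each cycle has the following properties.*

*(a) The expected revenue of any online algorithm is at most $Z_d$.*

*(b) The expected credit is $A=\sum_{k=1}^{d-1}(H_nZ_k-\sigma)$, and*
$$\frac A{Z_d}\ge\frac{dH\,H_n}{1+\gamma H}-\frac{(d-1)\sigma}{Z_d}.$$

*(c) The expected length is at most $C\,nH_n$, where $C$ depends only on $d$ and $Z_d/\sigma$.*

*Proof.* The recurrence for the depths reads $jZ_j=(j-1+\gamma)Z_{j-1}$. It implies
$$dZ_d=Z_1+\gamma\sum_{k<d}Z_k,\qquad kZ_k\ge Z_1,\qquad Z_d\le Z_k\le dZ_d.\tag{9}$$
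Within a trial, the deficit is a bounded martingale started at $a$. Until the trial ends, it takes values in $\{a,2a,\dots,na=\sigma,2\sigma,3\sigma,\dots\}$. It reaches $ka$ with probability $1/k$ for $k\le n$, and it ends stage $j$ with probability $a/Z_{j-1}$. The number of trials in stage $j$ is therefore geometric with mean $Z_{j-1}/a$.

We prove (c) first. Let $M=\lceil dZ_d/\sigma\rceil$. From a deficit of at least $\sigma$, a fair step increases the deficit with probability at least $1/2$. The trial then ends within $M$ steps with probability at least $2^{-M}$. A trial thus has expected length at most $1+H_n+M2^M/n$. Each stage has at most $nM$ trials in expectation, and the reset takes at most $M$ steps. Wald's identity gives (c).

For (a), consider an opening step in stage $j$. Each pack expert changes by $-\lambda_ja$. Each front expert other than the old leader changes in expectation by $(2\delta-a)/j=-\lambda_ja$, and the old leader by $-\lambda_ja-\delta$. Any prices therefore have expected revenue at most $-\lambda_ja$.

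In a fair step, every coordinate has nonpositive expected change. The reset yields revenue at most $Z_1$. Revenues per step are bounded and the cycle has finite expected length, so we may add these conditional expectations. The expected revenue is at most
$$Z_1-\sum_{j=2}^d\lambda_ja\cdot\frac{Z_{j-1}}a=Z_1-\sum_{j=2}^d(Z_{j-1}-Z_j)=Z_d.$$

For (b), a trial ends with a comeback from deficit $ka$, for $k<n$, with probability $\frac1k\cdot\frac1{k+1}$. It ends with a comeback from deficit $\sigma$ with probability $\frac1n(1-\sigma/Z_{j-1})$. Its expected credit is therefore
$$a\sum_{k=1}^{n-1}\frac1{k+1}+a\Big(1-\frac\sigma{Z_{j-1}}\Big)=a\Big(H_n-\frac\sigma{Z_{j-1}}\Big).$$
By Wald's identity, stage $j$ has expected credit $H_nZ_{j-1}-\sigma$. This gives the formula for $A$.

Finally, $Z_k\ge Z_1/k$ gives $Z_1\le\frac1H\sum_{k<d}Z_k$. Substituting this into the first identity of (9) yields
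$$\sum_{k<d}Z_k\ge\frac{dHZ_d}{1+\gamma H},$$
which proves the inequality in (b). ∎

### 4.2 Limits on Profit (Negative Regret)

**Lemma 6** *For every $T\ge2$, there is a real number $N\ge(T-1)/(CnH_n)$ such that every online algorithm satisfies*
$$\mathbb E\,\mathrm{Profit}_T\le NZ_d,\qquad\text{while}\qquad\mathbb E\,G_T\ge(N-1)A-\sigma.$$

*Proof.* Let $\nu\le T$ be the number of cycles needed to cover steps $2,\dots,T$, and put $N=\mathbb E\nu$. The event $\{\nu\ge k\}$ is determined before cycle $k$ starts. By Lemma 5, the first $\nu$ cycles have expected length at most $NCnH_n$, expected revenue at most $NZ_d$, and expected credit $NA$. Their length is at least $T-1$, which gives the bound on $N$.

Extend the algorithm beyond step $T$ by posting uniform prices until cycle $\nu$ ends. The extra revenue is the change in the mean of the quantity vector. It is nonnegative, because that mean is always at most $\delta/d$ and equals $\delta/d$ at the end of a cycle. The revenue of step 1 is at most the final payout $\delta$. Hence $\mathbb E\,\mathrm{Profit}_T\le NZ_d$.

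After step $T$, the trial in progress, if any, yields credit at most $\sigma$. From any rest state, the expected credit remaining in the cycle is at most $A$. Hence $\mathbb E\,G_T\ge NA-A-\sigma$. ∎

**Theorem 7** *Let $\delta,\sigma\in(0,1]$ and $r=\sigma/(\delta H)$. For every integer $n$ with $1\le n\le\sigma/(2\delta)$,*
$$\rho^*\ge\frac{dH\,H_n}{1+2n/r}.$$
*The bound also holds if the predictor is required to be $\mathbf m_t=\mathbf p_{t-1}$.*

*Proof.* If $\rho$ is achievable, Lemma 6 gives
$$NZ_d\ge\frac{(N-1)A-\sigma}\rho-o(T).$$
Since $N=\Omega(T)$, we get $\rho\ge A/Z_d$. Apply Lemma 5(b) with $\gamma H=2n/r$, and let $Z_d\to\infty$.

For the last claim, insert a zero trade after every trade. This doubles the horizon, adds nothing to the revenue or to $G_T$, and ensures $\|\mathbf p_t-\mathbf p_{t-1}\|_\infty\le\sigma$. ∎

## 5 The Optimal Ratios

**Theorem 8** *Let $d\ge2$, $\delta,\sigma\in(0,1]$ and $r=\sigma/(\delta H)$.*

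*(i) If $\sigma<\delta/2$, then $\rho^*=1$.*

*(ii) If $\sigma\ge\delta/2$ and $r\le e$, then $d\sigma/(5\delta)\le\rho^*\le12d\sigma/\delta$.*

*(iii) If $r\ge e$, then*
$$dH(\ln r-\ln\ln r-2)\le\rho^*\le dH(\ln r+\ln\ln r+11).$$

*Proof.* (i) The largest coordinate of $\mathbf q_{t-1}+\mathbf m_t$ is coordinate $i_t$, so Be the Leader can be run online. Conversely, let $\mathbf q_t$ alternate between $\delta\mathbf e_1$ and $\delta\mathbf e_2$, with exact predictions. Then $G_T=\delta(T-1)$, and Be the Leader has the largest possible revenue at every step. No ratio below $1$ is achievable.

(ii) Apply Theorem 4 with $\theta=0$, $\beta=8\sigma/\delta$ and any $\varepsilon$. Then $\xi=0$ and $\rho\le2d+8d\sigma/\delta\le12d\sigma/\delta$.

If $\sigma\ge2\delta$, Theorem 7 with $n=1$ gives $\rho^*\ge dHr/(r+2)\ge d\sigma/(5\delta)$.

If $\sigma<2\delta$, let $\mathbf q_t=\delta\mathbf e_{i_t}$, where $i_1=1$ and each later $i_t$ is uniform among the experts other than $i_{t-1}$. The prediction $\mathbf m_t=\frac\delta2\mathbf 1-\mathbf q_{t-1}$ has error $\delta/2\le\sigma$. Each step after the first adds $\delta$ to $G_T$ and at most $\delta/(d-1)$ to the expected revenue. Hence $\rho^*\ge d-1\ge d\sigma/(4\delta)$.

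(iii) Apply Theorem 4 with $\theta=1$, $\varepsilon=\delta H/\ln r$ and $\beta=\varepsilon(1+\Lambda)/\delta$. Then $\xi=0$, and
$$\Lambda=\ln(1+8r\ln r)\le\ln r+\ln\ln r+2.2,\qquad\beta=\frac{H(1+\Lambda)}{\ln r}\le4.6H.$$
By (4), $\rho\le dH(8.6+\Lambda)$, which gives the upper bound.

For the lower bound, apply Theorem 7 with $n=\lfloor r/(2\ln r)\rfloor$. This integer satisfies $1\le n\le r/2\le\sigma/(2\delta)$. Since $H_n\ge\ln(n+1)$,
$$\frac{\rho^*}{dH}\ge\frac{\ln r-\ln\ln r-\ln2}{1+1/\ln r}\ge\ln r-\ln\ln r-2.\qquad∎$$

Without a margin, the additive allowance determines the smallest deficit that matters.

**Theorem 9** *Fix $d\ge2$ and $\alpha\in(1/2,1)$. Let $\rho_T$ be the infimum of the ratios $\rho>0$ for which some online algorithm guarantees*
$$\mathrm{Profit}_T\ge G_T/\rho-T^\alpha$$
*on all sequences of $T$ trades in $[-1,1]^d$. Then, as $T\to\infty$,*
$$\rho_T=(1-\alpha+o(1))\,dH\ln T.$$

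*Proof.* For the upper bound, apply Theorem 4 with $\mathbf m_t=\mathbf 0$, $\sigma=\theta=1$, $\delta=\beta=0$ and $\varepsilon=T^{\alpha-1}$. Then
$$\rho=2d+dH\big(2+\ln(1+8T^{1-\alpha})\big).$$
Since $\rho\ge2(1+\Lambda)$, we have $\xi T/\rho\le T^\alpha/2$. For large $T$ we also have $6\sqrt{T\ln\rho}\le T^\alpha/2$.

For the lower bound, use the input of Section 4 with
$$\sigma=1,\qquad Z_d=2,\qquad n=\lfloor T^{1-\alpha}/\ln^2T\rfloor,\qquad\delta=n^{-2}.$$
Then $\gamma=2/n\to0$, and the constant $C$ depends only on $d$. Lemma 6 gives $N=\Omega(T^\alpha\ln T)$. Every ratio with the stated guarantee therefore satisfies
$$\rho\ge\frac{(N-1)A-1}{2N+T^\alpha}=(1-o(1))\frac A2.$$
By Lemma 5(b), $A/2\ge(1-\alpha-o(1))\,dH\ln T$. ∎

## 6 Conclusions and Future Work

With strong leaders, Be the Leader can be imitated exactly when the prediction error is below half the margin. At that threshold the obtainable fraction of its profit drops to order $1/d$. For errors much larger than $\delta H_{d-1}$, the fraction decays only logarithmically, and the optimal ratio has leading constant $dH_{d-1}$.

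We have not determined the $\ln\ln r$ term in Theorem 8(iii) or the constant in Theorem 8(ii). Our results also concern only complete markets in which each trade is charged at the posted prices. It would be interesting to find the counterpart of $dH_{d-1}$ for combinatorial price spaces, and for market makers whose prices move within a trade.

## References

[1] J. Abernethy, Y. Chen, and J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 1(2), 2013.

[2] S. Banerjee, A. Bhatt, and C. L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[4] P.-A. Chen, C.-J. Lu, C.-C. Lin, and Y.-Q. Lin. When and how to have negative regrets for online learners? Profits for prediction market makers as an example.

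[5] Y. Chen and J. W. Vaughan. A new understanding of prediction markets via no-regret learning. In *Proc. ACM Conference on Electronic Commerce*, 2010.

[6] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *Proc. Conference on Learning Theory*, 2012.

[7] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Insuring against loss of evidence in game-theoretic probability. arXiv:1005.1811, 2010.

[8] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.

[9] R. Fernholz. Equity portfolios generated by functions of ranked market weights. *Finance and Stochastics*, 5, 2001.

[10] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

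[11] E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 103, 2016.

[12] C. Guzmán, N. A. Mehta, and A. Mortazavi. Best-case lower bounds in online learning. arXiv:2106.12688, 2021.

[13] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[15] I. Karatzas and J. Ruf. Trading strategies generated by Lyapunov functions. arXiv:1603.08245, 2016.

[16] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *Proc. Conference on Learning Theory*, 2013.

[17] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research*, 15, 2014.

[18] Y. Tao and W. Zheng. Optimal alternating regret for online learning and games. arXiv:2608.24731, 2026.

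[19] M. Zhang. Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182, 2026.
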